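# Experimental Design Beyond the Union Bound in Heavy-Tailed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A design for linear regression should be judged by the best error that any estimator can attain with it. Suppose that the noise has only a bounded $\alpha$-moment, $1<\alpha\le2$, and that the loss is the largest error over a finite action set $\mathcal A\subset\mathbb R^d$. The recent criterion $M_\alpha$ determines this error, for bounded signals, up to a factor $K^{(\alpha-1)/\alpha}$, where $K\asymp\min\{d,\log|\mathcal A|\}$. That factor can be polynomial in $d$, and we show that the minimizers of $M_\alpha$ can lose almost all of it.

We give a convex criterion $H_\alpha$ that determines the minimax error of every design on every action set, at every confidence level and with no bound on the signal. The upper bound loses a factor $O(\log K)$ and the lower bound a factor $O((\log\log d)^{(\alpha-1)/\alpha})$. Both factors are attained, and for $\alpha<2$ every criterion based on comparing projection moments must lose at least the second. A near-optimal design is computed by polynomially many convex programs. We also show that the price of choosing a design without knowing $\alpha$ is of exact order $\sqrt{\log d/\log\log d}$.

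## 1 Introduction

An experimenter who wants to predict the response at every available action faces two difficulties. Some single action may be hard to estimate, and there may be many essentially different actions, each with its own chance of a large error. Classical G-optimal design addresses only the first. Under Gaussian noise the second is measured by a Gaussian width, and taking it into account changes the design (Katz-Samuels et al., 2020).

For noise of infinite variance, Anonymous (2026) identified the analogue $M_\alpha$ of the G criterion. Their lower bound tests two parameters against each other, while their upper bound takes a union bound over actions. The second difficulty lies in the gap between these bounds. For a hypercube or a net of the sphere, the gap is a power of the dimension.

This paper measures the second difficulty. We replace the pair of parameters by a set of well-separated parameters, and ask how little signal such a set can send through the design per bit that it encodes. The resulting criterion reduces the gap to its logarithm, times a power of $\log\log d$. We do not obtain a characterization up to constants, and we prove that no criterion of this kind can give one.

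### 1.1 Problem Setup

The model is that of Anonymous (2026). A design $\lambda$ is a probability distribution on a finite set $\mathcal A$ spanning $\mathbb R^d$. The data are $n$ independent pairs with $x_i\sim\lambda$ and

$$y_i=x_i^\top\theta^*+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid x_i]=0,\qquad \mathbb E[|\varepsilon_i|^\alpha\mid x_i]\le\nu. \tag{1}$$

The noise law may depend on $x_i$ and on $i$. Write $q=\alpha/(\alpha-1)\ge2$, $\sigma=\nu^{1/\alpha}$, and

$$\|u\|_{\mathcal A}=\max_{a\in\mathcal A}|a^\top u|,\qquad \|u\|_\lambda=\big(\mathbb E_{x\sim\lambda}|u^\top x|^q\big)^{1/q},\qquad \|z\|_\lambda^*=\max_{\|u\|_\lambda\le1}z^\top u .$$

Throughout, $0<\delta\le1/4$ and $\Lambda=\log(1/\delta)$. The *minimax error* $R_{n,\delta}(\lambda)$ is the infimum of those $r$ for which some estimator satisfies $\Pr(\|\widehat\theta-\theta^*\|_{\mathcal A}>r)\le\delta$ for all $\theta^*\in\mathbb R^d$ and all noise satisfying Eq. (1). Designs whose support does not span $\mathbb R^d$ have infinite error. We assign them the value $+\infty$ under every criterion and omit them from the proofs.

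The earlier criterion is

$$m(\lambda):=M_\alpha(\lambda;\mathcal A)^{1/\alpha}=\max_{a\in\mathcal A}\|a\|_\lambda^*=\max_{u\ne0}\frac{\|u\|_{\mathcal A}}{\|u\|_\lambda}\ge1 .$$

Our bounds involve

$$K=\min\{3d,\log_2(|\mathcal A|+1)\},\qquad \ell=1+\log_2\big(K^{1/q}\big),\qquad \kappa=\log\log(16d).$$

The constants $c,C>0$ are universal, while $c_\alpha,C_\alpha$ may depend on $\alpha$.

In this notation, Theorems 1 and 2 and Corollary 3 of Anonymous (2026) place the error between

$$c\,\sigma\min\{1,\,m n^{-1/q}\}\qquad\text{and}\qquad C(\sigma+B)\,m\Big(\frac{K+\Lambda}{n}\Big)^{1/q},\qquad B=\|\theta^*\|_{\mathcal A}. \tag{2}$$

### 1.2 Contributions and Paper Outline

- **A separation from $M_\alpha$-optimal design.** In Example 1, every minimizer of $M_\alpha$ is suboptimal by a factor $d^{2/(q(q+2))}$, up to logarithms, whichever estimator is used.

- **A criterion that accounts for the number of actions.** We define a convex criterion $H_\alpha=h^\alpha$. For every design and every $n\ge(Cm)^q(K+\Lambda)$, Theorems 1 and 2 give
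$$c\Big(\frac{h}{\kappa^{1/q}}+m\Lambda^{1/q}\Big)\ \le\ \frac{n^{1/q}R_{n,\delta}(\lambda)}{\sigma}\ \le\ C\big(\ell\,h+m\Lambda^{1/q}\big). \tag{3}$$
The gap $K^{1/q}$ in Eq. (2) becomes $\ell\kappa^{1/q}$, the confidence terms match, and $B$ disappears. For smaller $n$, the upper bound in Eq. (2) is at least $cB$, so it is attained up to a constant by $\widehat\theta=0$.

- **Sharpness of the remaining factors.** Theorem 3 shows that neither $\ell$ nor $\kappa^{1/q}$ can be improved in Eq. (3). For $\alpha<2$, it also gives two designs with equivalent norms $\|\cdot\|_\lambda$ whose errors differ by a factor $c_\alpha\kappa^{1/q}$.

Section 4 settles the price of an unknown exponent, and Section 5 treats general nonadaptive allocations. Earlier work is discussed in Section 6. Complete proofs are in the appendices.

## 2 A Separation from $M_\alpha$-Optimality

**Example 1** (A polynomial separation from $M_\alpha$-optimality). *Fix $1<\alpha\le2$ and $d\ge16$, and put $p=\lfloor d^{2/(q+2)}\rfloor$. Let*

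$$\mathcal A=\{\mathbf e_1,\dots,\mathbf e_{d-p}\}\ \cup\ \big(\{0\}^{d-p}\times\{\pm1\}^p\big).$$

*Let $\lambda_M$ be any minimizer of $M_\alpha$, and let $\lambda'$ spread half of its mass uniformly on each of the two parts. For all sufficiently large $n$,*

$$R_{n,1/4}(\lambda_M)\ge c_\alpha\sigma\Big(\frac{dp}{\kappa n}\Big)^{1/q},\qquad R_{n,1/4}(\lambda')\le C\sigma\Big(\frac{d\log d}{n}\Big)^{1/q}.$$

The criterion $M_\alpha$ makes one vertex of the cube as hard to estimate as one basis vector, although the vertices are far more numerous. Here $K\asymp p$, so the ratio of the errors is $K^{1/q-o(1)}$. This is essentially the whole gap in Eq. (2). The proof is in Appendix A.6.

## 3 Near-Optimal Design for a Known Moment Exponent

A *code* is a finite set $U\subset\mathbb R^d$ with $|U|\ge2$ and $\|u-u'\|_{\mathcal A}\ge2$ for all distinct $u,u'\in U$. Its cost per bit at an action $x$ is

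$$c_U(x)=\frac{1}{|U|\log_2|U|}\sum_{u\in U}|u^\top x|^q .$$

Our criterion is

$$H_\alpha(\lambda;\mathcal A)=\Big(\inf_{U\text{ a code}}\mathbb E_{x\sim\lambda}\,c_U(x)\Big)^{-(\alpha-1)}. \tag{4}$$

Equivalently,

$$h(\lambda):=H_\alpha(\lambda;\mathcal A)^{1/\alpha}=\sup_U\frac{(\log_2|U|)^{1/q}}{\rho(U)},\qquad \rho(U)=\Big(\frac1{|U|}\sum_{u\in U}\|u\|_\lambda^q\Big)^{1/q}.$$

We call the ratio in the supremum the *value* of $U$. Let $m_*$ and $h_*$ be the infima of $m$ and $h$ over designs.

The estimator uses a companion quantity defined on the actions. Fix a maximal set $T\subset\mathcal A\cup\{0\}$ that contains $0$ and whose points are more than $1/2$ apart in the norm with unit ball $\operatorname{conv}(\pm\mathcal A)$. A volume count gives $|T|\le5^d$, and maximality gives $\|u\|_{\mathcal A}\le\max_{a\in T}|a^\top u|+\frac12\|u\|_{\mathcal A}$. Hence

$$|T|\le2^K,\qquad \|u\|_{\mathcal A}\le2\max_{a\in T}|a^\top u|. \tag{5}$$

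Order $T$ by farthest-point traversal (Gonzalez, 1985). That is, $a_1=0$, and $a_{j+1}$ is a point farthest from $\{a_1,\dots,a_j\}$ in $\|\cdot\|_\lambda^*$. Call this distance $r_j$, and put $r_j=0$ for $j\ge|T|$. The first $j$ points cover $T$ at radius $r_j\le m$, and the first $j+1$ are pairwise at least $r_j$ apart. Define

$$E(\lambda)=\max_{j\ge1}\ r_j\,\big(\log_2(j+1)\big)^{1/q}.$$

**Lemma 1** (Convexity and computation).

1. *$H_\alpha$ is convex in $\lambda$. Restricting Eq. (4) to two-point codes gives $M_\alpha$, and $m\le h\le(4d)^{1/q}m$.*
2. *For every design there is a code of value at least $2^{-12}E(\lambda)$. In particular, $E\le2^{12}h$.*
3. *There is a design $\lambda^\dagger$ with $m(\lambda^\dagger)\le Cm_*$ and $E(\lambda^\dagger)\le Ch_*$.*

*The code and the design are found by solving $\operatorname{poly}(|\mathcal A|)$ convex programs of size $\operatorname{poly}(|\mathcal A|)$.*

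### 3.1 Estimation bounds

**Theorem 1** (Upper bound for a fixed design). *If $n\ge(Cm(\lambda))^q(K+\Lambda)$, then*

$$R_{n,\delta}(\lambda)\le\frac{C\sigma}{n^{1/q}}\Big(\min\big\{\ell E(\lambda),\,K^{1/q}m(\lambda)\big\}+m(\lambda)\Lambda^{1/q}\Big).$$

*The estimator uses $\alpha$ and $\delta$. It needs neither $\nu$ nor a bound on $\theta^*$.*

*Proof Sketch.* Half of the sample gives a pilot estimate with error at most $\sigma$, which removes the signal. On the residuals, each action is written as a sum of at most $\ell+1$ increments along the traversal. Each increment is estimated by a median of means whose number of blocks reflects how many such increments there are. See Appendix A.3. □

The second stage is computable by polynomially many convex programs. We make no running-time claim for the pilot, which can be skipped if it is known that $B\le\sigma$.

**Theorem 2** (Lower bound for a fixed design). *For every $n\ge1$,*

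$$R_{n,\delta}(\lambda)\ge c\,\sigma\min\Big\{1,\ \frac1{n^{1/q}}\Big(\frac{h(\lambda)}{\kappa^{1/q}}+m(\lambda)\Lambda^{1/q}\Big)\Big\}.$$

*This holds even if the parameter is restricted to $B\le\sigma$.*

*Proof Sketch.* Rare large responses hide a pair of parameters, but the location and size of one such response can identify a member of a large code. We round the sizes to $O(\log d)$ levels and add symmetric background noise at every level. One rare response then reveals only $O(\log\log d)$ bits, and Fano's inequality applies. See Appendix A.4. □

For $n\ge(Cm)^q(K+\Lambda)$ with $C$ large enough, Theorem 1 forces the minimum in Theorem 2 to be its second term. Together with Lemma 1, this proves Eq. (3).

### 3.2 Sharpness of the logarithmic factors

**Theorem 3** (Both factors are attained).

1. *For every $1<\alpha\le2$ and $d\ge e^q$, there are an action set with $K\ge d$ and a design such that, for all $n\ge d$,*
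$$R_{n,1/4}(\lambda)\ge c\,\sigma\,\ell\,h(\lambda)\,n^{-1/q}.$$
2. *For every $1<\alpha<2$ and all sufficiently large $d$, there are two designs on one action set with $c_\alpha\|\cdot\|_\lambda\le\|\cdot\|_{\lambda'}\le C_\alpha\|\cdot\|_\lambda$ such that, for all sufficiently large $n$,*
$$R_{n,1/4}(\lambda)\le C\sigma\,h(\lambda)\,(\kappa n)^{-1/q},\qquad R_{n,1/4}(\lambda')\ge c\,\kappa^{1/q}R_{n,1/4}(\lambda).$$

The proof is in Appendix A.5. Call $\Psi$ a *moment criterion* if $\|\cdot\|_{\lambda'}\le t\|\cdot\|_\lambda$ implies $\Psi(\lambda)\le t\,\Psi(\lambda')$. Examples are $m$, $h$, and the chaining functionals of $(\mathcal A,\|\cdot\|^*_\lambda)$. By part 2, for $\alpha<2$, any upper and lower bounds on the error in terms of one moment criterion differ by a factor at least $c_\alpha(\log\log d)^{1/q}$.

This obstruction is specific to infinite variance. At $\alpha=2$ and large $n$, the Gaussian width is a moment criterion that is exact up to constants, and is therefore sharper than Eq. (3).

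## 4 The Price of an Unknown $\alpha$

Anonymous (2026, Theorems 4 and 5) construct one design with $m(\lambda)\le C\sqrt{\log d}\;m_*$ for all $\alpha$. They also show that, in infinitely many dimensions, some action set forces a factor $c\sqrt{\log d/\log\log d}$. Their lower bound gives the true order.

**Theorem 4** (Optimal adaptation of the design). *For $d\ge16$, there is a single design such that, for every $1<\alpha\le2$,*

$$m(\lambda)\le C\sqrt{\frac{\log d}{\log\log d}}\;m_*,\qquad E(\lambda)\le C\sqrt{\frac{\log d}{\log\log d}}\;h_* .$$

The construction, given in Appendix B, is their mixture over a grid of exponents with larger weights. The estimator still uses $\alpha$.

## 5 General Nonadaptive Allocations

A nonadaptive allocation draws $x_1,\dots,x_n$ from any joint law before responses are observed. Its mean design is $\lambda(a)=n^{-1}\sum_i\Pr(x_i=a)$. Appendix A.4 proves Theorem 2 for every such allocation, with $\lambda$ its mean design.

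**Corollary 1** (Near-optimality of the computed design). *If $n\ge(Cm_*)^q(K+\Lambda)$, then $R_{n,\delta}(\lambda^\dagger)$ is at most $C\ell\kappa^{1/q}$ times the minimax error of every nonadaptive allocation. The design $\lambda^\dagger$ does not depend on $n$, $\delta$ or $\nu$.*

*Proof.* Theorem 1 and Lemma 1 give $R_{n,\delta}(\lambda^\dagger)\le C\sigma\min\{1,n^{-1/q}(\ell h_*+m_*\Lambda^{1/q})\}$. Compare this with Theorem 2, using $h\ge h_*$ and $m\ge m_*$. □

## 6 Related Work

The closest work is Anonymous (2026). We use its reconstruction weights, minimum-distance fit, rare responses and grid of exponents. Tajdini et al. (2025) use an earlier moment-based design for heavy-tailed linear bandits and prove lower bounds for particular action sets. Tajdini et al. (2026) obtain the worst-case minimax rate in the prediction norm $\|\cdot\|_\Sigma$, and remove the signal by passing to residuals. Neither determines the maximum error of a given design on an arbitrary action set.

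For Gaussian noise, designs based on the Gaussian width appear in Katz-Samuels et al. (2020) and Maiti et al. (2026). Example 1 is a heavy-tailed counterpart of the former's observation that union bounds can mislead a design. Finite-variance mean estimation in non-Euclidean norms is studied by Lugosi & Mendelson (2019), Depersin & Lecué (2022) and Aden-Ali et al. (2026). The idea of chaining scalar robust estimators is taken from Bartl & Mendelson (2025).

Lower bounds through packings are classical (Yang & Barron, 1999), and Eq. (4) resembles capacity per unit cost (Verdú, 1990). Lemma 1(2) follows the entropy duality argument of Bourgain et al. (1989) and Artstein et al. (2004), including their use of Maurey's lemma. We give it in full to obtain an algorithm and constants independent of $\alpha$. Lemma 2 is a one-sided sampling inequality, proved by a potential argument in the spirit of Srivastava & Vershynin (2013); for two-sided inequalities see Dai et al. (2026). The harmonic weights in Theorem 3(1) come from the standard examples separating Sudakov's bound from the Gaussian width.

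## A Proofs for a Known Moment Exponent

### A.1 Standard facts

**(F1) Representation.** Say that $v:\mathcal A\to\mathbb R$ represents $z$ if $\mathbb E_\lambda[v(x)x]=z$. By Hölder's inequality, $\|z\|_\lambda^*\le\|v\|_{L_\alpha(\lambda)}$. By the Hahn–Banach theorem, some representing function $v_z$ gives equality (see also Anonymous, 2026, Lemma 2).

**(F2) Moments of sums.** Independent centered variables satisfy $\mathbb E|\sum_iZ_i|^\alpha\le2\sum_i\mathbb E|Z_i|^\alpha$ (von Bahr & Esseen, 1965).

**(F3) Median of means.** Let $Z_1,\dots,Z_n$ be independent with a common mean and $\mathbb E|Z_i|^\alpha\le b^\alpha$, and let $1\le t\le n/9$. The median of $\lceil8t\rceil$ block averages errs by at most $Cb(t/n)^{1/q}$ with probability at least $1-e^{-t}$. This follows from (F2) and the inequalities of Markov and Hoeffding (cf. Bubeck et al., 2013).

**(F4) Comparison.** Suppose $\|\cdot\|_{\lambda'}\le t\|\cdot\|_\lambda$, where the two norms may use different exponents. Then $\|\cdot\|_\lambda^*\le t\|\cdot\|_{\lambda'}^*$, so $m(\lambda)\le t\,m(\lambda')$. Also $r_j(\lambda)\le2t\,r_j(\lambda')$, because two of the first $j+1$ points for $\lambda$ share one of the first $j$ centers for $\lambda'$. In particular, averaging a design with any other multiplies $m$ and $E$ by at most $3$.

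### A.2 Convexity and computation

*Proof of Lemma 1(1).* The infimum in Eq. (4) is concave in $\lambda$, and $s\mapsto s^{-(\alpha-1)}$ is convex and decreasing. Hence $H_\alpha$ is convex.

Distinct points of a code satisfy $\|u\|_\lambda+\|u'\|_\lambda\ge2/m$. Averaging over pairs gives

$$\rho(U)\ge1/m. \tag{6}$$

Equality holds for $\{u,-u\}$ when $\|u\|_{\mathcal A}=1$ and $\|u\|_\lambda=1/m$. So the best two-point code has value $m$.

By Markov's inequality, at least half of the points of a code have $\|u\|_\lambda\le2\rho$, and hence $\|u\|_{\mathcal A}\le2m\rho$. A volume count gives $|U|\le2(1+2m\rho)^d$. With Eq. (6), this yields $\log_2|U|\le4dm\rho\le4d(m\rho)^q$. □

*Proof of Lemma 1(2).* Let $j$ attain the maximum defining $E$. Put $r=r_j$ and $k=\log_2(j+1)$, so that $E=rk^{1/q}$. If $k<256^q$, then $E\le256m$ and the best two-point code suffices. Assume $k\ge256^q$. Distances between actions are taken in $\|\cdot\|_\lambda^*$.

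*Localization.* Let $i=\lfloor\sqrt{j+1}\rfloor$. The definition of $E$ gives $r_i\le E/(k/2)^{1/q}\le2r$. Hence one of $a_1,\dots,a_i$ is within $2r$ of at least $2^{k/2}$ of the points $a_1,\dots,a_{j+1}$. Subtract this center from those points, and call the result $W$. The points of $W$ have norm at most $2r$, are pairwise at least $r$ apart, and satisfy

$$|w^\top u|\le2\|u\|_{\mathcal A}\qquad\text{for all }u. \tag{7}$$

*Convex separation.* Scan $W$, keeping the first point and each later point whose distance from the convex hull of those already kept is at least $r/4$. Call the kept points $w_1,\dots,w_p$. Every $w\in W$ is at distance less than $r/4$ from some $z$ in their convex hull.

Let $b=\lceil32^q\rceil$, and let $Z_1,\dots,Z_b$ be i.i.d. kept points with mean $z$. Apply (F2) at each $x$ to $v_{Z_s}(x)-\mathbb Ev_{Z_s}(x)$, and integrate over $\lambda$. By (F1),

$$\mathbb E\Big(\Big\|\frac1b\sum_sZ_s-z\Big\|_\lambda^*\Big)^\alpha\le2b^{1-\alpha}(4r)^\alpha\le(r/4)^\alpha .$$

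Thus every $w\in W$ is at distance less than $r/2$ from one of at most $p^b$ averages. Distinct points of $W$ need distinct averages, so $\log_2p\ge k/(2b)\ge k/64^q$.

*Duality.* Put $u_1=0$. For $l\ge2$, separation from the convex hull gives $u_l$ with $\|u_l\|_\lambda\le1$ and $(w_l-w_{l'})^\top u_l\ge r/4$ for all $l'<l$. The numbers $w_l^\top u_l$ lie in $[-2r,2r]$. So there is a set $I$ of at least $p/32$ indices on which they differ by at most $r/8$. For $l'<l$ in $I$,

$$w_{l'}^\top(u_{l'}-u_l)=\big(w_{l'}^\top u_{l'}-w_l^\top u_l\big)+(w_l-w_{l'})^\top u_l\ge r/8 .$$

By Eq. (7), $U=\{32u_l/r:l\in I\}$ is a code. It has $\rho(U)\le32/r$ and $\log_2|U|\ge k/64^q-5\ge k/128^q$. Its value is therefore at least $rk^{1/q}/2^{12}$.

The traversal and the scan use $O(|\mathcal A|^2)$ distances and separating functionals, each given by a convex program. □

*Proof of Lemma 1(3).* We use multiplicative weights (Arora et al., 2012). Let $N=|\mathcal A|$ and $J=\lceil N\log(2N)\rceil$, and start from $\omega_1\equiv1$ on $\mathcal A$. In round $t\le J$, let $\lambda_t$ be the average of the normalized weights and the uniform design. Let $U_t$ be the code from part 2 for $\lambda_t$, and set

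$$g_t=\frac{c_{U_t}}{\mathbb E_{\lambda_t}c_{U_t}},\qquad \omega_{t+1}=\omega_t\Big(1+\frac{g_t}{2N}\Big).$$

Then $0\le g_t\le2N$, and the mean of $g_t$ under the normalized weights is at most $2$. Since $\log(1+s)\ge s/2$ on $[0,1]$, every design $\lambda$ satisfies

$$\frac1{4N}\sum_{t\le J}\mathbb E_\lambda g_t\le\mathbb E_\lambda\log\omega_{J+1}\le\log\sum_x\omega_{J+1}(x)\le\log N+\frac JN\le\frac{2J}N .$$

So some round has $\mathbb E_\lambda g_t\le8$. In that round,

$$h(\lambda)^{-q}\le\mathbb E_\lambda c_{U_t}\le8\,\mathbb E_{\lambda_t}c_{U_t}\le8\big(2^{12}/E(\lambda_t)\big)^q .$$

As $\lambda$ was arbitrary, the iterate with the smallest $E$ has $E\le2^{14}h_*$. Let $\lambda^\dagger$ be its average with a minimizer of $M_\alpha$, and apply (F4). That minimizer solves one convex program with $O(N^2)$ variables (Anonymous, 2026, Lemma 1). □

### A.3 The estimation upper bound

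We first show that the realized sample inherits the value $m$ from the design.

**Lemma 2** (The sampled design). *Let $g=n/(4(4m)^q)$, and suppose $g\ge2^q$. With probability at least $1-2^{K-g}$,*

$$\sum_{i=1}^n|u^\top x_i|^q\ge g\|u\|_{\mathcal A}^q\qquad\text{for all }u. \tag{8}$$

*Proof.* For a measure $\mu$ on $\mathcal A$ and $a\in T\setminus\{0\}$, write $N_\mu(u)=\int|u^\top x|^q\,d\mu$ and $F_a(\mu)=\min_{a^\top u=1}N_\mu(u)$. By Eq. (5),

$$N_\mu(u)\ge2^{-q}\min_aF_a(\mu)\,\|u\|_{\mathcal A}^q. \tag{9}$$

Let $\mu_t=\sum_{i\le t}\delta_{x_i}+2^{-q}(n-t)\lambda$. Then $F_a(\mu_0)\ge n/(2m)^q=2^{q+2}g$. Let $\tau$ be the first $t$ with $\min_aF_a(\mu_t)<2^{q+1}g$.

Fix $a$ and $1\le t\le n$, and condition on $x_1,\dots,x_{t-1}$ with $\tau\ge t$. Put $\mu^-=\mu_{t-1}-2^{-q}\lambda$. By Eq. (9) and $\|\cdot\|_\lambda\le\|\cdot\|_{\mathcal A}$, we have $N_{\mu^-}\ge g\|\cdot\|_{\mathcal A}^q$. Let $u$ attain $F=F_a(\mu^-)$, and put

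$$\xi=2^{1-q}g\,|u^\top x_t|^q/F\in[0,1],$$

with conditional mean $\bar\xi$. Evaluating $N_{\mu_{t-1}}$ at $u$ gives $F_a(\mu_{t-1})\le F(1+\bar\xi/(2g))$.

Now let $a^\top u'=1$. Clarkson's inequality states that $N(\frac{u+u'}2)+N(\frac{u-u'}2)\le\frac12(N(u)+N(u'))$ for $N=N_{\mu^-}$. Its first term is at least $F$, so

$$N_{\mu^-}(u')\ge F+2^{1-q}N_{\mu^-}(u-u')\ge F+|(u-u')^\top x_t|^q .$$

Adding $|u'^\top x_t|^q$ and using convexity gives $F_a(\mu_t)\ge F+2^{1-q}|u^\top x_t|^q=F(1+\xi/g)$. Therefore

$$\Big(\frac{F_a(\mu_{t-1})}{F_a(\mu_t)}\Big)^g\le\frac{e^{\bar\xi/2}}{1+\xi}\le e^{\bar\xi/2}(1-\xi/2),$$

and the right side has conditional mean at most $1$.

Thus $F_a(\mu_{t\wedge\tau})^{-g}$ is a supermartingale. If $\tau\le n$, some $F_a$ has fallen below half of its initial value. By Markov's inequality and a union bound, this has probability at most $2^{K-g}$. Otherwise Eq. (9) gives Eq. (8). □

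**Lemma 3** (A pilot estimate). *If $n\ge(Cm)^q(K+\Lambda)$, there is an estimator, not using $\nu$, with $\|\widetilde\theta-\theta^*\|_{\mathcal A}\le\sigma$ with probability at least $1-\delta/2$.*

*Proof.* Put $t=K+3\Lambda$. For $C$ large, $g\ge40^qt$. Condition on actions satisfying Eq. (8).

For $a\in T\setminus\{0\}$, let $u$ minimize $\sum_i|u^\top x_i|^q$ subject to $a^\top u=1$, with minimum $F$. Put $v_{a,i}=\operatorname{sign}(u^\top x_i)|u^\top x_i|^{q-1}/F$. Eq. (8) gives $F\ge g$ and $\|u\|_{\mathcal A}^q\le F/g$. With the first-order condition, this yields

$$\sum_iv_{a,i}x_i=a,\qquad \Big(\sum_i|v_{a,i}|^\alpha\Big)^{1/\alpha}=F^{-1/q}\le g^{-1/q},\qquad |v_{a,i}|\le1/g. \tag{10}$$

For $\zeta\in\mathbb R^n$ define

$$D(\zeta)=\min_{|I|\le3t}\Big\{\Big|\sum_{i\notin I}\zeta_i\Big|+3t\max_{i\notin I}|\zeta_i|\Big\}.$$

Let $\widetilde\theta$ minimize $\max_aD(\zeta^a(\theta))$, where $\zeta_i^a(\theta)=v_{a,i}(y_i-x_i^\top\theta)$. This objective is a minimum of finitely many nonnegative polyhedral convex functions, so a minimizer exists.

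*The objective at $\theta^*$.* Fix $a$, and put $\eta=\sigma g^{-1/q}t^{-1/\alpha}$ and $Z_i=v_{a,i}\varepsilon_i/\eta$. By Eq. (10), $\sum_i\mathbb E|Z_i|^\alpha\le t$. The set $I=\{i:|Z_i|>1\}$ has expected size at most $t$, so Chernoff's bound gives $\Pr(|I|>3t)\le e^{-t}$.

Let $Z_i'=Z_i\mathbf 1\{|Z_i|\le1\}$. Since $\mathbb EZ_i=0$ and $e^s\le1+s+s^2$ for $|s|\le1$,

$$\mathbb Ee^{\pm Z_i'}\le1+\mathbb E\big[|Z_i|\mathbf 1\{|Z_i|>1\}\big]+\mathbb E\big[Z_i'^2\big]\le1+\mathbb E|Z_i|^\alpha .$$

Hence $\Pr(|\sum_iZ_i'|>2t)\le2e^{-t}$. Outside an event of probability $3\cdot2^Ke^{-t}$, the objective at $\theta^*$ is therefore at most $5t\eta=5\sigma(t/g)^{1/q}\le\sigma/8$. The same then holds at $\widetilde\theta$.

*Identification.* Let $w=\widetilde\theta-\theta^*$. Fix $a$, and let $I,I'$ attain $D$ at the two parameters. For either vector $\zeta^a$, the sum over indices outside $I\cup I'$ is at most $\sigma/8$ in absolute value. The difference of the two vectors has entries $v_{a,i}x_i^\top w$. By Eq. (10),

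$$|a^\top w|\le\sigma/4+6t\|w\|_{\mathcal A}/g .$$

Eq. (5) and $g\ge24t$ give $\|w\|_{\mathcal A}\le\sigma$. Including Lemma 2, the failure probability is at most $4\cdot2^Ke^{-t}\le4\delta^3\le\delta/2$. □

*Proof of Theorem 1.* Apply Lemma 3 to half of the sample, and condition on its success. Replace the remaining responses by $y_i-x_i^\top\widetilde\theta$, and add $\widetilde\theta$ back at the end. At the cost of constants, we may thus assume $\mathbb E[|y_i|^\alpha\mid x_i]\le(2\sigma)^\alpha$.

For any $z$, the variables $v_z(x_i)y_i$ have mean $z^\top\theta^*$ and $L_\alpha$ norm at most $2\sigma\|z\|_\lambda^*$. By (F3), their median of means at level $t$ errs by at most

$$C\sigma\|z\|_\lambda^*(t/n)^{1/q} \tag{11}$$

with probability at least $1-e^{-t}$.

Put

$$k_s=2^{qs},\qquad S=\lceil q^{-1}\log_2K\rceil\le\ell,\qquad s_0=\min\{S,\lceil q^{-1}\log_2\Lambda\rceil\}.$$

For $a\in T$, let $\pi_sa$ be a nearest point among the $a_j$ with $j\le2^{k_s}$. Then $\pi_Sa=a$ by Eq. (5), and the definition of $E$ gives $\|a-\pi_sa\|_\lambda^*\le\min\{m,2^{-s}E\}$. Write

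$$a=\pi_{s_0}a+\sum_{s_0<s\le S}(\pi_sa-\pi_{s-1}a).$$

At most $4^{k_s}$ distinct vectors occur at stage $s$. Estimate each at level $t_s=3k_s+2\Lambda$, which the sample size permits. Eq. (11) then holds for all of them, except with probability $\sum_s4^{k_s}e^{-t_s}\le\delta^2\le\delta/2$. Let $\widehat f_a$ be the sum of the estimates along the chain of $a$.

Since $k_{s_0}\le2^q\Lambda$, the first term contributes an error of at most $C\sigma m(\Lambda/n)^{1/q}$. For $s>s_0$ we have $t_s\le5k_s$, and the increment has norm at most $3\min\{m,2^{-s}E\}$. These stages contribute at most

$$\frac{C\sigma}{n^{1/q}}\sum_{s=1}^S\min\{2^sm,E\}\le\frac{C\sigma}{n^{1/q}}\min\{4K^{1/q}m,\ \ell E\}.$$

Finally, let $\widehat\theta$ minimize $\max_{a\in T}|a^\top\theta-\widehat f_a|$. By Eq. (5), $\|\widehat\theta-\theta^*\|_{\mathcal A}\le4\max_{a\in T}|\widehat f_a-a^\top\theta^*|$, which proves the theorem. □

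### A.4 The estimation lower bound

Here the actions may follow any nonadaptive allocation with mean design $\lambda$. The error is proportional to $\sigma$, so we take $\sigma=4$. Actions outside the support of $\lambda$ are given zero noise.

**Lemma 4** (Background noise). *Let $\Theta$ be a set of at least $16$ parameters, pairwise at least $2r$ apart in $\|\cdot\|_{\mathcal A}$. For each $x$ in the support of $\lambda$, let $S(x)\subset(0,1/2]$ have at most $L$ elements. Whenever $\theta^\top x\ne0$, let $s_\theta(x)\in S(x)$ satisfy $s_\theta(x)\ge|\theta^\top x|$, and otherwise put $s_\theta(x)=0$. If*

$$n\big(1+\log(1+L)\big)\,\mathbb E_\lambda\big[s_\theta(x)^q\big]\le\tfrac14\log|\Theta|\qquad\text{for all }\theta\in\Theta,$$

*then $R_{n,\delta}\ge r$.*

*Proof.* Let $Q_x$ put mass $s^q/L$ on each of $\pm s^{1-q}$, for every $s\in S(x)$. The remaining mass, which is at least $1/2$, is placed at $0$.

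For $\theta\in\Theta$, write $t=\theta^\top x$ and $s=s_\theta(x)$. If $t=0$, let $P_{\theta,x}=Q_x$. Otherwise obtain $P_{\theta,x}$ from $Q_x$ by moving mass $p=|t|s^{q-1}\le s^q$ from $0$ to $\operatorname{sign}(t)s^{1-q}$. This law has mean $t$. Since $\alpha(q-1)=q$, its raw $\alpha$-moment is at most $3$. Its centered $L_\alpha$ norm is thus at most $4$, and Eq. (1) holds.

For $t\ne0$, put $b=s^q/L$. Only two atoms change, and the atom at $0$ contributes a negative term to the divergence. Hence

$$\mathrm{KL}(P_{\theta,x}\,\|\,Q_x)\le(p+b)\log(1+p/b)\le p\big(1+\log(1+L)\big).$$

For a uniformly random $\theta\in\Theta$, the mutual information with the data is therefore at most $\frac14\log|\Theta|$. By Fano's inequality, any guess of $\theta$ fails with probability at least $1-\frac14-\frac{\log2}{\log16}=\frac12$. An estimate with error below $r$ would identify $\theta$. □

*Proof of Theorem 2.* We bound the two terms separately.

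*The confidence term.* For $|t|\le1/2$, the *rare response* with mean $t$ equals $\operatorname{sign}(t)|t|^{1-q}$ with probability $|t|^q$, and $0$ otherwise. It satisfies Eq. (1). Take $u$ with $\|u\|_{\mathcal A}=1$ and $\|u\|_\lambda=1/m$. Use rare responses for the parameters $\pm\Delta u$, where $\Delta=\min\{\frac12,\frac m3(\Lambda/n)^{1/q}\}$.

The two laws of the data agree on the event that all responses vanish. By $1-s\ge e^{-2s}$ on $[0,\frac12]$ and Jensen's inequality, this event has probability at least $\exp(-2n(\Delta/m)^q)\ge\delta^{1/4}$. Under one of the parameters, the error is at least $\Delta$ with probability at least $\delta^{1/4}/2>\delta$. Thus $R_{n,\delta}\ge\Delta$.

If $h<4m$, this proves the theorem. Assume $h\ge4m$.

*A local code.* Choose a code $U_0$ with $\rho=\rho(U_0)$ and $k=\log_2|U_0|\ge(h\rho)^q/2$. By Eq. (6), $k\ge8$. Let $U_1$ consist of the points with $\|u\|_\lambda\le2\rho$, which are at least half of $U_0$. Let $V\subset U_1$ be maximal with pairwise $\|\cdot\|_{\mathcal A}$ distances at least $16$. Either $|V|=1$ or $V/8$ is a code, so

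$$\log_2|V|\le(h\rho/4)^q\le k/8 .$$

Some $v\in V$ is therefore within $16$ of at least $2^{k-1-k/8}\ge2^{k/2}$ points of $U_1$. Subtracting $v$ from them gives a code $U$ with

$$|U|\ge16,\qquad \log_2|U|\ge(h\rho/2)^q,\qquad \|u\|_\lambda\le4\rho\ \text{ and }\ \|u\|_{\mathcal A}\le16\ \text{ for }u\in U .$$

*Few levels.* By Auerbach's lemma, $(\mathbb R^d,\|\cdot\|_\lambda)$ has a basis of unit vectors $b_1,\dots,b_d$ whose coordinate functionals have norm one. The function $w(x)=d^{-1}\sum_j|b_j^\top x|$ satisfies $\|w\|_{L_q(\lambda)}\le1$, and $|u^\top x|\le4\rho\,d\,w(x)$ for $u\in U$. Put

$$\Delta=\min\Big\{\frac1{32},\ \frac{h}{120(\kappa n)^{1/q}}\Big\},\qquad \Theta=\Delta U,\qquad \bar s(x)=\Delta\min\{16,\,4\rho\,d\,w(x)\}.$$

Let $S(x)=\{2^{-j}\bar s(x):0\le j\le\lceil\log_2d\rceil\}$ for $x\ne0$, and let $S(0)$ be empty. Then $L=\lceil\log_2d\rceil+1$ satisfies $1+\log(1+L)\le3\kappa$.

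Take $s_\theta(x)$ to be the smallest admissible level. Then $s_\theta(x)\le2|\theta^\top x|+4\Delta\rho\,w(x)$, so $\|s_\theta\|_{L_q(\lambda)}\le12\Delta\rho$. Consequently,

$$3\kappa n\,\mathbb E_\lambda s_\theta^q\le3(h\rho/10)^q\le\tfrac3{25}\log_2|U|\le\tfrac14\log|U| .$$

Lemma 4 gives $R_{n,\delta}\ge\Delta$. The larger of the two bounds proves the theorem. All parameters used have $B\le1/2\le\sigma$. □

### A.5 Sharpness of the logarithmic factors

*Proof of Theorem 3(1).* Let $\mathcal A$ consist of the vectors $\mathbf e_i/d$ and all vectors $(\pm1,\pm\frac12,\dots,\pm\frac1d)$. Let $\lambda$ be uniform on the former. Then

$$\|u\|_{\mathcal A}=\sum_i|u_i|/i,\qquad \|u\|_\lambda=d^{-1-1/q}\|u\|_q .$$

*The criterion.* Let $U$ be a code, and let $\varrho^q$ be the average of $\|u\|_q^q$ over $U$. Hölder's inequality gives

$$\|u\|_{\mathcal A}\le q\|u\|_q,\qquad \sum_{i>k}|u_i|/i\le qk^{-1/q}\|u\|_q .$$

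As in Eq. (6), $q\varrho\ge1$. Put $k=\lceil(10q\varrho)^q\rceil$, and pad vectors with zeros if $k>d$. At least half of the points have $\|u\|_q\le2\varrho$. For those points, $\sum_{i>k}|u_i|/i\le1/5$ and $\sum_{i\le k}|u_i|\le k$.

Tile $\mathbb R^k$ by boxes whose $i$th side has length $i/k$. Two of these points with their first $k$ coordinates in one box would be at distance at most $1+2/5<2$. So they occupy distinct boxes, each contained in the $\ell_1$ ball of radius $2k$. Comparing volumes,

$$\frac{|U|}2\le\frac{(4k)^k/k!}{k!/k^k}\le(4e^2)^k .$$

Thus $\log_2|U|\le6k\le(40q\varrho)^q$, and $h\le40q\,d^{1+1/q}$.

*The error.* Take $\sigma=4$, $\Delta=\frac14(d/n)^{1/q}$, and $\theta_i^*=\pm d\Delta$ with independent uniform signs. Use rare responses. With probability at least $1-n\Delta^q/d\ge15/16$, coordinate $i$ produces no nonzero response, and its sign is then conditionally uniform.

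Let $Z\in[0,1]$ be the fraction of coordinates with $\widehat\theta_i\theta_i^*\le0$, where coordinate $i$ has weight $1/i$. Then $\mathbb EZ\ge15/32$, so $\Pr(Z\ge1/4)\ge7/24>1/4$. The loss is at least $Zd\Delta\log d$. Hence

$$R_{n,1/4}\ge\tfrac1{16}\,d^{1+1/q}n^{-1/q}\log d\ge c\,\frac{\log d}{q}\,h\,n^{-1/q}.$$

For $d\ge e^q$ we have $\ell\le C(\log d)/q$, which completes the proof. □

*Proof of Theorem 3(2).* Here $q>2$. Put $L=\lfloor\sqrt{\log d}\rfloor$. Let $\xi$ and $\xi'$ be symmetric variables with

$$\Pr(|\xi|=2^j)=2^{-jq}/L\quad(1\le j\le L),\qquad \Pr(|\xi'|=b)=b^{-q},$$

each equal to zero otherwise. Choose $b\in[2,2^L]$ so that $b^{2-q}=\mathbb E\xi^2$. The two variables then have equal variances, and both have $q$th absolute moment $1$.

Let $\lambda$ and $\lambda'$ be the laws of vectors with i.i.d. coordinates distributed as $\xi$ and $\xi'$. By Rosenthal's (1970) inequality, $\|u\|_\lambda$ and $\|u\|_{\lambda'}$ are both within a factor $C_\alpha$ of $\max\{\|u\|_q,(\mathbb E\xi^2)^{1/2}\|u\|_2\}$.

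Let $\mathcal A$ consist of the two supports and the vectors $D\mathbf e_i$, where $D=2^Ld$. Then $\|u\|_{\mathcal A}=D\|u\|_\infty$. The code $\{2\mathbf e_i/D\}$ gives

$$h(\lambda)\ge\tfrac12D(\log_2d)^{1/q}. \tag{12}$$

*Lower bound for $\lambda'$.* Apply Lemma 4 with $\Theta=\{\Delta\mathbf e_i\}$, the single level $\Delta b$, and $\Delta^q=(\log d)/(8n)$. For large $n$ we have $\Delta b\le1/2$, and $\mathbb E_{\lambda'}s_\theta^q=\Delta^q$. Hence

$$R_{n,1/4}(\lambda')\ge c\,\sigma D\big((\log d)/n\big)^{1/q}. \tag{13}$$

*Upper bound for $\lambda$.* Take $\sigma=1/2$. For large $n$, Lemma 3 on half of the sample lets us assume $\mathbb E[|y_t|^\alpha\mid x_t]\le1$, at the cost of constants and of failure probability $1/8$. Put $k=\log d/\log\log d$ and $\eta=(n/k)^{1/\alpha}$. Let $\psi$ clip to $[-1,1]$, and define

$$Z_{ti}=\operatorname{sign}(x_{ti})|x_{ti}|^{q-1}y_t/\eta,\qquad \widehat\theta_i=\frac\eta n\sum_t\psi(Z_{ti}).$$

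We have $\mathbb EZ_{ti}=\theta_i^*/\eta$ and $\mathbb E|Z_{ti}|^\alpha\le k/n$. So the bias of $\widehat\theta_i$ is at most $\eta k/n=(k/n)^{1/q}$, and $V_i:=\sum_t\mathbb E\psi(Z_{ti})^2\le k$.

We show that almost every $V_i$ is much smaller than $k$. Write $\psi(z)^2=|z|^\alpha\phi(|z|)$, where $\phi(z)=\min\{z^{2-\alpha},z^{-\alpha}\}$. Since $\alpha<2$, the constant $\Phi=\sup_{z>0}\sum_{j\in\mathbb Z}\phi(2^{j(q-1)}z)$ is finite. For a set $I$ of coordinates, put $Y_j(x)=2^{jq}\,\#\{i\in I:|x_i|=2^j\}$. Then

$$\sum_{i\in I}\psi(Z_{ti})^2\le\Phi\,|y_t/\eta|^\alpha\max_jY_j(x_t).$$

Each $Y_j$ has mean $|I|/L$ and variance at most $2^{jq}|I|/L$. If $|I|\ge L^22^{Lq}$, it follows that

$$\mathbb E\max_jY_j\le|I|/L+(2^{Lq}|I|)^{1/2}\le2|I|/L .$$

Conditioning on $x_t$ then gives $\sum_{i\in I}V_i\le2\Phi k|I|/L$. Therefore fewer than $L^22^{Lq}=e^{o(k)}$ coordinates have $V_i>2\Phi k/L$.

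By Bennett's inequality for centered summands bounded by $2$, the sum $\sum_t\psi(Z_{ti})$ deviates from its mean by more than $8k$ with probability at most $2(eV_i/(16k))^{4k}$. This is at most $2e^{-4k}$ for the exceptional coordinates. For the others it is at most $2(\Phi/L)^{4k}=d^{-2+o(1)}$. For large $d$, a union bound gives $\|\widehat\theta-\theta^*\|_\infty\le9(k/n)^{1/q}$ with probability at least $7/8$. Thus

$$R_{n,1/4}(\lambda)\le C\sigma D\Big(\frac{\log d}{\kappa n}\Big)^{1/q}.$$

Comparison with Eqs. (12) and (13) proves both claims. □

### A.6 The separation from $M_\alpha$-optimality

*Proof of Example 1.* Under the uniform design on $\{\pm1\}^p$, the $L_q$ norm dominates the Euclidean norm, so each vertex has dual norm at most $\sqrt p$. Giving the two parts uniform masses in the ratio $(d-p):p^{q/2}$ therefore achieves $m^q\le d-p+p^{q/2}$. A design with mass $\beta$ on the cube has $m^q\ge(d-p)/(1-\beta)$. So every minimizer $\lambda_M$ has $\beta\le p^{q/2}/d$.

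By the Gilbert–Varshamov bound, there are at least $e^{p/8}$ sign vectors at pairwise $\ell_1$ distance at least $p/2$. Multiply them coordinatewise by one uniformly random sign vector, and scale by $4/p$. This gives a code $U$ in the last $p$ coordinates. By Khintchine's inequality,

$$\mathbb E\rho(U)^q\le\beta\,(4/p)^q(qp)^{q/2}\le(4\sqrt q)^q/d .$$

Hence $h(\lambda_M)\ge c(dp)^{1/q}/\sqrt q$, and Theorem 2 gives the lower bound.

For $\lambda'$, apply Theorem 1 with $\delta=1/8$ in each of the two subspaces, recording observations from the other subspace as $(0,0)$. The first problem has $m\le(2d)^{1/q}$ and $K\le C\log d$. The second has $m\le2^{1/q}\sqrt p$ and $K\le3p$. Since $p^{1/2+1/q}\le d^{1/q}$, both errors are at most $C\sigma(d\log d/n)^{1/q}$. □

## B Proof for an Unknown Moment Exponent

*Proof of Theorem 4.* We display the exponent in the norm as $\|\cdot\|_{\lambda,q}$. Put

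$$\epsilon=\frac1{\log d},\qquad \Gamma=2\sqrt{\frac{\log d}{\log\log d}},\qquad q_j=2(1+\epsilon)^j\quad(0\le j\le J),$$

where $J$ is the first index with $q_J\ge\log|\mathcal A|$. Let $\lambda_j$ be the average of a G-optimal design and the design $\lambda^\dagger$ for the exponent $q_j$.

Since $q_j\ge2+2j\epsilon$ and $\Gamma^2\ge\sqrt{\log d}$,

$$\sum_j\Gamma^{-q_j}\le\Gamma^{-2}\Big(1+\frac{\log d}{2\log\Gamma}\Big)\le\frac{\log\log d}{4\log d}+\frac12\le\frac34 .$$

Let $\lambda$ give weight $\Gamma^{-q_j}$ to $\lambda_j$, and the remaining weight to the uniform design.

If $q>q_J$, the uniform part gives $\|u\|_{\lambda,q}\ge(4|\mathcal A|)^{-1/q}\|u\|_{\mathcal A}\ge c\|u\|_{\mathcal A}$. So $\|\cdot\|_{\lambda,q}$ dominates the norm of every design up to a constant. Both claims follow from (F4) and Lemma 1(3).

Otherwise, choose $j$ with $q\le q_j\le(1+\epsilon)q$. Let $\|u\|_{\mathcal A}=1$ and $z=\|u\|_{\lambda_j,q_j}/\Gamma$. By the Kiefer–Wolfowitz theorem, $\mathbb E(u^\top x)^2\ge1/d$ under the G-optimal design. Hence $(\Gamma\sqrt{2d})^{-1}\le z\le1$, and $z^\epsilon\ge c$. As $|u^\top x|\le1$ on $\mathcal A$,

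$$\|u\|_{\lambda,q}\ge\big(\mathbb E_\lambda|u^\top x|^{q_j}\big)^{1/q}\ge z^{q_j/q}\ge z^{1+\epsilon}\ge cz .$$

Thus $\|\cdot\|_{\lambda_j,q_j}\le C\Gamma\|\cdot\|_{\lambda,q}$.

Apply (F4), noting that the change of exponent in the definition of $E$ costs at most $K^{1/q-1/q_j}\le(3d)^{\epsilon/2}\le C$. With Lemma 1(3), this bounds $m(\lambda)$ and $E(\lambda)$ at the exponent $q$ by $C\Gamma$ times $m_*$ and $h_*$ at the exponent $q_j$. By monotonicity of moments and $\log_2|U|\ge1$, both $m_*$ and $h_*$ are nonincreasing in the exponent. This completes the proof. □
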